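\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ln}[1]{\|#1\|_{L_2}}
\DeclareMathOperator{\Var}{Var}

\title{Markovian Compression: Optimal Rates for Sparsifiers with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed gradient descent in which each of $n$ workers sends $m$ of $d$ coordinates, selected by a Markov chain. The guarantees of Veprikov et al.\ (2026) for this method scale as $\alpha^2\tau$, where $\alpha=d/m$ and $\tau$ is a mixing time, so they deteriorate as the compressor remembers more. For the same method, in the non-convex and Polyak--\L{}ojasiewicz cases, we reduce the leading coefficient to $\alpha\tau$, and to $\alpha\tau/n$ for independent workers. For their \texttt{BanLast} compressor with history $K$, we reduce it to $(\alpha-K)(\alpha-K-1)/(\alpha n)$, which contains no mixing time and decreases with $K$. In the non-convex case we prove matching lower bounds. We also find the best complexity that any memory can give this method. With heterogeneity $\sigma$, accuracy $\epsilon$ and $S=\sigma/(\sqrt n\epsilon)$, it is $\Theta(\alpha\min\{S,S^2\}L\Delta/\epsilon^2)$ in the regime where heterogeneity dominates.
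\end{abstract}

\section{Introduction}

In distributed learning, $n$ workers and a server cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where only worker $i$ can evaluate $f_i$. Sending full gradients is expensive, and a common remedy is to send only $m$ coordinates in each round. The classical compressor Rand$m$ draws them afresh every time.

Veprikov, Solodkin, Rudakov, Babkin and Beznosikov \cite{V26} proposed drawing the coordinates from a Markov chain that avoids the recently sent ones. Put $\alpha=d/m$. Their main result \cite[Theorem 3, Corollary 4]{V26} states that the resulting method, \texttt{MQSGD}, finds an $\epsilon$-stationary point in
\begin{equation}\label{eq:old}
\cO\Big(\alpha^2\tau\,LF_\tau\Big(\frac{1+\delta^2}{\epsilon^2}+\frac{\sigma^2}{\epsilon^4}\Big)\Big)
\end{equation}
iterations. Here $\tau$ is a mixing time, $\delta$ and $\sigma$ measure heterogeneity, and $F_t=\E f(x^t)-f^*$. The same factor $\alpha^2\tau$ appears under the Polyak--\L{}ojasiewicz (PL) condition. For Rand$m$ the corresponding factor is only $\alpha/n$. Yet Markovian compressors outperform Rand$m$ in the experiments of \cite{V26}, and that paper leaves the conflict unresolved. We answer three questions.
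\begin{itemize}
\item \emph{Can the dependence on $\alpha$ be linear, with a speedup in $n$?}
\item \emph{Does a longer history provably help, although it slows the mixing?}
\item \emph{How much can any form of memory help?}
\end{itemize}

\subsection{Our contributions}
\begin{itemize}
\item \textbf{A sharper theorem for every Markovian compressor.} With the algorithm and assumptions of \cite{V26}, we replace $\alpha^2\tau$ in the leading term by $\alpha\tau$, and by $\alpha\tau/n$ for independent workers (Theorems \ref{thm:comp} and \ref{thm:main}).
\item \textbf{A rate that improves with the history.} For \texttt{BanLast}$(K,m)$ the leading coefficient is $v_K/n$, where
\[
v_K:=\frac{(\alpha-K)(\alpha-K-1)}{\alpha}.
\]
It falls from the Rand$m$ value $v_0=\alpha-1$ to zero at $K=\alpha-1$. The bound is non-asymptotic and needs no mixing.
\item \textbf{Optimality.} In the non-convex case the coefficients $\alpha\tau/n$ and $v_K/n$ are tight, with $\tau$ as in Definition \ref{def:mix}. We also prove a lower bound for sparsifiers with arbitrary memory and match it up to an absolute constant (Theorem \ref{thm:lower}, Corollary \ref{cor:opt}).
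\end{itemize}

\subsection{Related work}

\textbf{Compressed communications.} \texttt{QSGD} is due to \cite{A17}, and \cite{V26} is the closest work to ours. Yang et al.\ \cite{Y26} traverse masks without replacement on one device and obtain an $\epsilon^{-3}$ rate, building on the theory of data reshuffling \cite{M20,L22}. Their bound is $\alpha$ times a bound on partial sums of gradient errors. For a sparsifier the latter is itself of order $\alpha$, so the result is quadratic in $\alpha$. The compressor \texttt{Reshuffle} below is this mask traversal, run separately by each worker. For it, our contribution is the optimal dependence on $\alpha$ and $n$.

\textbf{Markovian stochasticity.} General analyses of Markovian SGD achieve linear dependence on the mixing time \cite{E23,B23,K26,S26}. They bound the noise uniformly over the states of the chain, which costs $\alpha^2$ for a sparsifier. Hu et al.\ \cite{H22} compare driving sequences for SGD asymptotically through their long-run variance. Rules like \texttt{BanLast} also occur in client selection \cite{S24,J24}, and $\alpha v_K$ appears in \cite{J24} as the variance of the time between two selections.

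\textbf{Techniques.} We use the Poisson equation \cite{MP84,K26}, virtual iterates \cite{St18}, stepping back in time \cite{E23,V26}, coupling of renewal processes \cite{Li92}, and the dyadic decomposition from the classical Rademacher--Menshov theorem. The logarithm that this decomposition produces resembles the one known for cyclic coordinate descent on quadratics \cite{SH15}. Our hard instance is a quadratic with linear terms of opposite signs, as in \cite{SS20}.

\subsection{Technical preliminaries}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, and $\Ln Z=(\E\|Z\|^2)^{1/2}$. We assume $f^*=\inf f>-\infty$. The letter $C$ and the symbols $\lesssim,\cO,\Theta$ refer to absolute constants. A \emph{window} is a set of consecutive rounds $I=[s,t)$ with $s\ge0$. For a sequence $(Z_t)$ we write $Z(I)=\sum_{u\in I}Z_u$ and $\partial_IZ=Z_t-Z_s$.

The assumptions on the objective are those of \cite{V26}.

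\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1n\sum_iL_i^2\le L^2$.
\end{assumption}
\begin{assumption}[PL-condition]\label{as:pl}
For some $0<\mu\le L$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}
\begin{assumption}[Data similarity]\label{as:sim}
For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta^2\|\nabla f(x)\|^2+\sigma^2$.
\end{assumption}

In round $t\ge0$, worker $i$ picks a \emph{mask} $\nu_t^i\subseteq\{1,\dots,d\}$ of size $m$, without looking at the objective. We fix a filtration $(\cF_t)$, trivial for $t<0$, such that $\nu_t^i$ is $\cF_{t+1}$-measurable, and write $\E_t=\E[\,\cdot\mid\cF_t]$. The workers are \emph{independent} if $(\cF_t)$ is generated by $n$ independent filtrations, the $i$-th of which carries all mask-related processes of worker $i$. They are then also conditionally independent given any $\cF_t$. We put $N=n$ for independent workers and $N=1$ otherwise.

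\section{Main results}

\subsection{Markovian compressors}

\begin{definition}[Random sparsification]
The compressor of worker $i$ is $Q_t^i(x)=D_t^ix$, where $D_t^i$ is the diagonal matrix with entries $\alpha\one\{j\in\nu_t^i\}$. We write $D_t$ for one such entry, and conditions on $D_t$ are required for all $i$ and $j$. The compressors are \emph{marginally unbiased} if $\E D_t=1$ for all $t$.
\end{definition}

\begin{definition}[Coordinate mixing time]\label{def:mix}
An integer $\tau\ge1$ is a coordinate mixing time if $|\E_sD_t-1|\le2^{-\lfloor(t-s)/\tau\rfloor}$ whenever $s\ge0$ and $t\ge s+\tau$.
\end{definition}

Every $\tau$ allowed in \eqref{eq:old} is a coordinate mixing time (Appendix \ref{app:comp}).

\begin{definition}[\texttt{BanLast}$(K,m)$ \cite{V26}]
Let $0\le K\le\alpha-1$ be an integer. The mask $\nu_t$ is a uniform $m$-subset of the coordinates not sent in the last $K$ rounds. The history is initially empty.
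\end{definition}

\begin{definition}[\texttt{Reshuffle}$(m)$, cf.\ \cite{Y26}]
Let $\alpha$ be an integer, and divide time into epochs of $\alpha$ rounds. The mask $\nu_t$ is a uniform $m$-subset of the coordinates not yet sent in the current epoch.
\end{definition}

We always run these two compressors, and Rand$m$, independently on the workers, as in the experiments of \cite{V26}. Our analysis depends on how evenly a single coordinate is sent.

\begin{assumption}[Balanced transmissions]\label{as:bal}
There are $h\ge1$, $0\le v\le h$ and a decomposition $D_t-1=M_t+H_{t+1}-H_t$, with $H_t$ being $\cF_t$-measurable, such that
\[
|H_t|\le h,\qquad \E_tM_t=0,\qquad \E_s\big[M(I)^2\big]\le v(|I|+h)\quad\text{for every window }I=[s,t).
\]
\end{assumption}

The variance $v$ will govern the leading term of the rate, and $h$ only the lower-order terms. The next assumption is optional. It gives those terms a speedup in $n$ as well.

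\begin{assumption}[Forgetting]\label{as:forget}
The workers are independent, and for some integer $\ell\ge0$ and all $t\ge0$ we have $|\E_{t-\ell}D_t-1|\le n^{-1/2}$ and $|\E_{t-\ell}H_t|\le hn^{-1/2}$.
\end{assumption}

\begin{theorem}[Parameters of Markovian compressors]\label{thm:comp}
\leavevmode
\begin{itemize}
\item Compressors with coordinate mixing time $\tau$ satisfy Assumption \ref{as:bal} with $h=v=24\alpha\tau$. If they are independent and marginally unbiased, Assumption \ref{as:forget} holds with $\ell=\tau\lceil\log_2 2n\rceil$.
\item \texttt{BanLast}$(K,m)$ is marginally unbiased and satisfies Assumption \ref{as:bal} with $h=\alpha$ and $v=v_K$. Moreover, $\Var D(I)\ge v_K|I|$ for every window $I$.
\item If $K<\alpha-1$, \texttt{BanLast}$(K,m)$ satisfies Assumption \ref{as:forget} with $\ell=\cO(\alpha^2v_K^{-1}\log(2\alpha n))$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:comp}.

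\subsection{Distributed gradient descent with Markovian compressors}

From a deterministic point $x^0$, \texttt{MQSGD} \cite[Algorithm 1]{V26} iterates
\begin{equation}\label{eq:alg}
x^{t+1}=x^t-\frac\gamma n\sum_{i=1}^nQ_t^i\big(\nabla f_i(x^t)\big).
\end{equation}
Let $\widehat x^T$ be drawn uniformly from $x^0,\dots,x^{T-1}$.

\begin{theorem}[Convergence of \texttt{MQSGD}]\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:sim} hold, and consider one of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{as:bal} holds. Put $\ell=0$, $\theta=1$, $\Lambda=\log_22\alpha$.
\item[(b)] Assumptions \ref{as:bal} and \ref{as:forget} hold. Put $\theta=n^{-1/2}$, $\Lambda=\log_22\alpha$.
\item[(c)] The workers use \texttt{Reshuffle}$(m)$. Put $h=\alpha$, $v=\ell=0$, $\theta=n^{-1/2}$, $\Lambda=1$.
\end{enumerate}
There is an absolute constant $c>0$ such that, whenever
\begin{equation}\label{eq:step}
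(\gamma L\Lambda)^2h(h+\ell)+(1+\delta^2)\chi\le c,\qquad\text{where}\quad
\chi:=\frac{\gamma Lv}{N}+(\gamma L\Lambda h\theta)^2,
\end{equation}
the following bounds hold.
\begin{itemize}
\item For every $T\ge1/(\gamma L)$,
\[
\E\|\nabla f(\widehat x^T)\|^2=\cO\Big(\frac{F_0}{\gamma T}+\chi\sigma^2\Big).
\]
\item If Assumption \ref{as:pl} also holds and $\gamma\mu\ell\le1$, then for every $T$,
\[
F_T=\cO\Big(e^{-\mu\gamma T/2}F_0+\frac{\chi\sigma^2}{\mu}\Big).
\]
\end{itemize}
\end{theorem}

For comparison, \cite[Theorem 3]{V26} requires $\gamma\lesssim1/(L\alpha^2\tau(1+\delta^2))$ and has $\gamma L\alpha^2\tau$ in place of $\chi$. Take case (a) with $h=v=24\alpha\tau$. Since $\Lambda^2\lesssim\alpha$, such steps satisfy \eqref{eq:step} up to the choice of constant, and $\chi\lesssim\gamma L\alpha\tau$. Thus we gain a full factor of $\alpha$ even without independence.

\medskip\noindent\textbf{Sketch proof of Theorem \ref{thm:main}.}
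Group the rounds into blocks of length $B\approx h$, and freeze the gradients at the start of each block. By Assumption \ref{as:bal}, the frozen update is a gradient step of size $\gamma B$, plus a martingale increment, plus a term that telescopes into a virtual iterate.

The main difficulty is the error of freezing. The bound $\|D_t^i\|\le\alpha$ is too crude. We cannot average over the mask either, because given the past it may be almost deterministic. Instead, we split the change of the gradient into dyadic increments. On each scale the second moments of the transmission counts control the total, and only $\cO(\log2\alpha)$ scales matter.

In case (b) we step back $\ell$ rounds to average over the workers. We do this only inside the lower-order term, so $\ell$ enters \eqref{eq:step} through $\gamma^2h\ell$ and does not enter $\chi$. The full proof is in Appendices \ref{app:lemmas} and \ref{app:main}.

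\begin{corollary}[Step tuning for Theorem \ref{thm:main}]\label{cor:tune}
Let
\[
\Xi=\Lambda\sqrt{h(h+\ell)}+\Lambda h\theta\rho+\frac{v\rho^2}{N},
\]
and let $c'$ be a sufficiently small absolute constant.
\begin{itemize}
\item Let $\rho^2=1+\delta^2+\sigma^2/\epsilon^2$ and $\epsilon^2\le LF_0$. With $\gamma=c'/(L\Xi)$, we get $\E\|\nabla f(\widehat x^T)\|^2\le\epsilon^2$ after $\cO(\Xi LF_0/\epsilon^2)$ iterations.
\item Under Assumption \ref{as:pl}, let $\rho^2=1+\delta^2+\sigma^2/(\mu\epsilon)$ and $\epsilon\le F_0$. With $\gamma=c'/(L\Xi+\mu\ell)$, we get $F_T\le\epsilon$ after $\cO((\Xi L/\mu+\ell)\log(2F_0/\epsilon))$ iterations.
\end{itemize}
\end{corollary}

Indeed, these steps give $\chi\rho^2\le2c'$ and satisfy \eqref{eq:step}. Table \ref{tab} lists the bounds on $\Xi$ that follow from Theorem \ref{thm:comp}. Its Rand$m$ row is the standard SGD bound \cite{KR23} for an unbiased estimator with variance at most $\frac\alpha n((1+\delta^2)\|\nabla f\|^2+\sigma^2)$.

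\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Compressor & Factor $\Xi$ & Reference\\
\midrule
Rand$m$ & $1+\alpha\rho^2/n$ & classical\\
Any ergodic chain & $\alpha^2\tau\rho^2$ & \cite{V26}\\
\midrule
Any ergodic chain & $\alpha\tau(\rho\log2\alpha+\rho^2/N)$ & case (a)\\
\quad independent, marginally unbiased & $\alpha\tau(\log^22\alpha+\log2n+\rho^2/n)$ & case (b)\\
\texttt{BanLast}, any $K$ & $\alpha\rho\log2\alpha+v_K\rho^2/n$ & case (a)\\
\texttt{BanLast}, $K<\alpha-1$ & $\alpha\big(\sqrt{\alpha\log(2\alpha n)/v_K}+\rho/\sqrt n\big)\log2\alpha+v_K\rho^2/n$ & case (b)\\
\texttt{Reshuffle} & $\alpha(1+\rho/\sqrt n)$ & case (c)\\
\bottomrule
\end{tabular}
\caption{Non-convex iteration complexity of \texttt{MQSGD}, in units of $LF_0/\epsilon^2$ and up to constants. Chains have a uniform stationary mask. The bound of \cite{V26} has $F_\tau$ in place of $F_0$.}\label{tab}
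\end{table}

\subsection{Lower bounds}

Fix $L,\Delta,\delta,\sigma,\epsilon$ and the law of the masks. Let $T^*$ be the least $T$ for which some constant step $\gamma>0$ gives $\E\|\nabla f(\widehat x^T)\|^2\le\epsilon^2$ on all problems that satisfy Assumptions \ref{as:smooth} and \ref{as:sim} with $F_0\le\Delta$. Put
\[
\Xi^*=\frac{T^*\epsilon^2}{L\Delta},\qquad S=\frac{\sigma}{\sqrt n\,\epsilon}.
\]

\begin{theorem}[Lower bounds for \texttt{MQSGD}]\label{thm:lower}
Let $n\ge3$, $\alpha\ge2$, $\delta\ge2$ and $8\epsilon^2\le L\Delta$, and let $\alpha S^2$ exceed a sufficiently large absolute constant.
\begin{itemize}
\item For all independent, marginally unbiased sparsifiers, Markovian or not, $\Xi^*\gtrsim\alpha\min\{S,S^2\}$.
\item For \texttt{BanLast}$(K,m)$, also $\Xi^*\gtrsim v_KS^2$.
\item For every $\tau$, there are independent, marginally unbiased sparsifiers with coordinate mixing time $\tau$ and $\Xi^*\gtrsim\alpha\tau S^2$.
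\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lower}. If $\sigma\ge\delta\epsilon$, then $\rho/\sqrt n=\Theta(S)$, and Table \ref{tab} gives the following.

\begin{corollary}[Optimal use of memory]\label{cor:opt}
In the setting of Theorem \ref{thm:lower}, let $\sigma\ge\delta\epsilon$.
\begin{itemize}
\item If $m$ divides $d$, the minimum of $\Xi^*$ over all independent, marginally unbiased sparsifiers is
\[
\Theta\big(\alpha\min\{S,S^2\}\big).
\]
This order is attained by Rand$m$ for $S\le1$ and by \texttt{Reshuffle} for $S\ge1$.
\item If $v_KS^2\ge\alpha\log(2\alpha n)$, then \texttt{BanLast}$(K,m)$ has
$\alpha S+v_KS^2\lesssim\Xi^*\lesssim\alpha S\log2\alpha+v_KS^2$.
\end{itemize}
\end{corollary}

\subsection{Discussion}
\begin{itemize}
\item \textbf{Compression ratio.} In \cite[Section 2.4]{V26} the factor $\alpha^2$ is attributed to the need for uniform noise bounds. Theorem \ref{thm:main} shows that second moments over windows suffice.
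\item \textbf{Mixing time.} The factor $\tau$ is necessary for masks that persist, and absent for masks that avoid their past. For \texttt{BanLast} we have $\tau\ge K$. With integer $\alpha\ge3$ and $K=\alpha-2$, the coefficient of $\sigma^2/\epsilon^4$ in \eqref{eq:old} is therefore at least of order $\alpha^3$, while its true order is $1/(\alpha n)$.
\item \textbf{The value of memory.} Memory can replace $S^2$ by $S$ and can do no more. For $S\le1$ it gains at most a constant factor.
\item \textbf{Scope.} The lower bounds concern the iteration \eqref{eq:alg} with independent workers, a constant step and the output $\widehat x^T$. They do not apply to masks shared by all workers or to variance reduction \cite{M19}, both of which remove the $\sigma$ term. We prove no PL lower bound and do not treat the accelerated method of \cite{V26}. Their \texttt{KAWASAKI} compressor is covered only through its mixing time. For \texttt{BanLast}, a factor $\log2\alpha$ remains in the lower-order term of Corollary \ref{cor:opt}.
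\end{itemize}

\appendix

\section{Auxiliary Lemmas and Facts}

Each $x^t$ takes finitely many values, so all moments below are finite. Since $\frac1n\sum_iL_i\le L$, the function $f$ is $L$-smooth. Hence
\begin{equation}\label{eq:facts}
\|\nabla f(x)\|^2\le2L(f(x)-f^*),\qquad f(y)-f^*\le2(f(x)-f^*)+L\|y-x\|^2.
\end{equation}
Assumption \ref{as:sim} and the variance decomposition give
\begin{equation}\label{eq:sim}
\frac1n\sum_i\|\nabla f_i(x)\|^2\le(1+\delta^2)\|\nabla f(x)\|^2+\sigma^2.
\end{equation}

\begin{lemma}\label{lem:sum}
Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{P+1}$ be $\sigma$-algebras. For $1\le p\le P$, let $A_p\ge0$ be $\mathcal G_p$-measurable and $U_p\ge0$ be $\mathcal G_{p+1}$-measurable, both bounded. If $\E[\sum_{p'\ge p}U_{p'}^2\mid\mathcal G_p]\le w^2$ for all $p$, then
\[
\Big\|\sum_pU_pA_p\Big\|_{L_2}\le\frac52\,wA,\qquad\text{where }A^2=\sum_p\E A_p^2.
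\]
\end{lemma}
\begin{proof}
Put $X_p=\sum_{p'<p}U_{p'}A_{p'}$, $X_0=0$ and $X=X_{P+1}$. The sequence $X_p$ is nondecreasing and $X_p$ is $\mathcal G_p$-measurable, so
\[
\E\sum_pX_p^2U_p^2=\E\sum_p(X_p^2-X_{p-1}^2)\sum_{p'\ge p}U_{p'}^2\le w^2\E X^2.
\]
Apply Cauchy--Schwarz to the identity $X^2=\sum_p(2X_pU_pA_p+U_p^2A_p^2)$. This gives $\Ln X^2\le2wA\Ln X+w^2A^2$, and thus $\Ln X\le(1+\sqrt2)wA$.
\end{proof}

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

\textbf{The mixing time of \cite{V26}.} There, a mask is a function of the state of a finite chain that is Markov with respect to $(\cF_t)$. Under its stationary law $\pi$, each coordinate is sent with probability $1/\alpha$. Let $P$ be the transition matrix, and let $\Pi$ have all rows equal to $\pi$. The condition on $\tau$ in \cite{V26} implies $|P^t-\Pi|\le\Pi/2$ entrywise for all $t\ge\tau$. We have $P^{s+t}-\Pi=(P^s-\Pi)(P^t-\Pi)$ and $\Pi^2=\Pi$. Therefore $|P^t-\Pi|\le2^{-\lfloor t/\tau\rfloor}\Pi$ for $t\ge\tau$. Summing over the states that send a given coordinate and multiplying by $\alpha$ yields Definition \ref{def:mix}.

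\medskip\noindent\textbf{First item.} Put $Z_t=D_t-1$. Then $|Z_t|\le\alpha$ and $\sum_{t\ge s}|\E_sZ_t|\le\alpha\tau+\tau\le2\alpha\tau$. Define
\[
H_s=-\sum_{t\ge s}\E_sZ_t,\qquad M_t=Z_t-H_{t+1}+H_t.
\]
Then $|H_s|\le2\alpha\tau$ and $\E_tM_t=0$. For a window $I$ starting at $s$, we use $|Z_t|\le Z_t+2$ to get
\[
\E_s\big[Z(I)^2\big]\le2\sum_{t\in I}\E_s\Big[|Z_t|\Big(|Z_t|+\sum_{u>t}|\E_{t+1}Z_u|\Big)\Big]\le6\alpha\tau(2|I|+2\alpha\tau).
\]
Since $M(I)=Z(I)-\partial_IH$, it follows that $\E_s[M(I)^2]\le24\alpha\tau|I|+56\alpha^2\tau^2$. This proves Assumption \ref{as:bal}.

For $t\ge\ell=\tau\lceil\log_22n\rceil$, Definition \ref{def:mix} gives $|\E_{t-\ell}Z_t|\le1/(2n)$ and $|\E_{t-\ell}H_t|\le\tau/n$. For $t<\ell$ both expectations are unconditional, and they vanish by marginal unbiasedness.

\medskip\noindent\textbf{Second item.} Add a fictitious history $\nu_{-K},\dots,\nu_{-1}$, a uniform tuple of disjoint $m$-sets, and include it in $\cF_0$. By induction, any $K+1$ consecutive masks then form a uniform tuple of disjoint $m$-sets. So $(\nu_t)_{t\ge0}$ is stationary, is marginally unbiased, and has the same law as with an empty history.

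Fix a coordinate and put $r=\alpha-K\ge1$. Let the \emph{clock} $\beta_t\in\{0,\dots,K\}$ be the number of rounds, starting with round $t$, for which the coordinate is still banned. A positive clock decreases by one. If $\beta_t=0$, then with conditional probability $m/(d-Km)=1/r$ the coordinate is sent and $\beta_{t+1}=K$; otherwise $\beta_{t+1}=0$. Thus $\beta_{t+1}-\beta_t=\frac K\alpha D_t-\one\{\beta_t>0\}$, and
\[
D_t-1=M_t+\beta_{t+1}-\beta_t,\qquad M_t:=\frac r\alpha D_t-\one\{\beta_t=0\}.
\]
Take $H_t=\beta_t-\E\beta_0$, so that $|H_t|\le K$. From $\E_tD_t=\frac\alpha r\one\{\beta_t=0\}$ we get
\[
\E_tM_t=0,\qquad \E_tM_t^2=(r-1)\one\{\beta_t=0\}=v_K\E_tD_t.
\]
Hence $\E_s[M(I)^2]=v_K\E_sD(I)\le v_K(|I|+K)$ for a window starting at $s$. This proves Assumption \ref{as:bal}, and also shows that $\E[M(I)^2]=v_K|I|$.

For $t\ge K$ we have $\one\{\beta_t>0\}=\frac1\alpha\sum_{s=t-K}^{t-1}D_s$, so $M_t=\frac r\alpha Z_t+\frac1\alpha\sum_{s=t-K}^{t-1}Z_s$. If $I\subseteq[K,\infty)$, then $M(I)$ is therefore a convex combination of the sums $Z(I')$ over translates $I'$ of $I$. Jensen's inequality and stationarity give $v_K|I|\le\Var D(I)$, first for such windows and then for all windows.

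\medskip\noindent\textbf{Third item.} The clock is a Markov chain with respect to $(\cF_t)$. Started from $\beta$, it completes its $k$-th transmission and equals $K$ at time $\beta+(k-1)K+\Sigma_k$. Here $\Sigma_k$ is a sum of $k$ independent geometric variables on $\{1,2,\dots\}$ with mean $r$. This time has mean at most $k\alpha$.

Take $k=2\lceil4\alpha/v_K\rceil$. The characteristic function of one geometric variable satisfies $|\varphi(\omega)|^{-2}=1+4\alpha v_K\sin^2(\omega/2)$. Fourier inversion and Bernoulli's inequality give
\[
\max_x\mathbb P(\Sigma_k=x)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1+2k\alpha v_K\sin^2(\omega/2)}=\frac1{\sqrt{1+2k\alpha v_K}}\le\frac1{4\alpha}.
\]
The law of $\Sigma_k$ is negative binomial, hence unimodal. Its total variation distance from its unit shift therefore equals its largest atom.

So for any two initial clocks $\beta,\beta'$ we can couple $\beta+\Sigma_k$ and $\beta'+\Sigma_k'$ to agree with probability at least $1-K/(4\alpha)\ge3/4$. Draw the summands from their conditional laws, and use identical geometric variables afterwards. By Markov's inequality, the clocks have merged by time $\tau_1=\lceil4k\alpha\rceil=\cO(\alpha^2/v_K)$ with probability at least $1/2$. After $p\tau_1$ rounds, the clock is thus within $2^{-p}$ of stationarity in total variation.

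Both $H_t$ and $\E_tD_t-1$ are centered functions of $\beta_t$ with oscillation at most $\alpha$. Hence $\ell=\tau_1\lceil\log_2(2\alpha n)\rceil$ works for $t\ge\ell$. For $t<\ell$ both expectations vanish by stationarity.\qed

\section{Main lemmas}\label{app:lemmas}

We work in the setting of Theorem \ref{thm:main}. No implicit constant below depends on $c$. In cases (a) and (b), let $B$ be the power of two in $[h,2h)$. In case (c), let $B=\alpha$. Put
\[
I_k=[kB,(k+1)B),\quad z_k=x^{kB},\quad a_t^i=\nabla f_i(x^t),\quad g_k=\Ln{\nabla f(z_k)},\quad G_k^2=\frac1n\sum_i\E\|a_{kB}^i\|^2,
\]
\[
\eta=\gamma L\Lambda B,\qquad q=\lceil\ell/B\rceil,\qquad k'=\max\{k-q,0\},\qquad W_k=L\Ln{z_k-z_{k'}}.
\]
Since $B^2(q+1)\le B(\ell+2B)\le8h(h+\ell)$, condition \eqref{eq:step} gives
\begin{equation}\label{eq:eta}
\eta^2(q+1)\le8c.
\end{equation}
We take $c$ small enough that $\eta\le1/100$.

\begin{lemma}[Block form of the method]\label{lem:block}
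There are $\cF_{kB}$-measurable vectors $y_k$, $\cF_{(k+1)B}$-measurable vectors $e_k,\xi_k$, and numbers $E_k\ge0$ such that
\begin{gather}
y_{k+1}=y_k-\gamma B\big(\nabla f(z_k)+e_k\big)-\gamma\xi_k,\qquad\E_{kB}\xi_k=0,\qquad\E\|\xi_k\|^2\le\frac{2vBG_k^2}N,\label{eq:P1}\\
\Ln{e_k}\le102E_k,\qquad L\Ln{x^t-y_k}\le2E_k\quad\text{for }t\in I_k,\label{eq:P2}\\
E_k\lesssim\eta\,(g_k+\theta G_k+W_k).\label{eq:P3}
\end{gather}
\end{lemma}

For a window $I\subseteq I_k$, the iteration \eqref{eq:alg} gives $\partial_Ix=-\gamma(\mathcal A(I)+\mathcal R(I))$, where
\[
\mathcal A(I)=\frac1n\sum_iD^i(I)a_{kB}^i,\qquad\mathcal R(I)=\frac1n\sum_i\sum_{t\in I}D_t^i(a_t^i-a_{kB}^i).
\]

\begin{proof}[Proof in cases (a) and (b)]
By Assumption \ref{as:bal}, a window $I$ that starts at $s$ and has $|I|\le B$ satisfies
\begin{equation}\label{eq:count}
\big(\E_s[D(I)^2]\big)^{1/2}\le|I|+2h+\sqrt{v(|I|+h)}\le5B.
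\end{equation}

\emph{Step 1: the error of freezing.} With maxima over deterministic partitions $\mathcal P$ of $I_k$ into windows, define
\[
V_k^2=\max_{\mathcal P}\sum_{I\in\mathcal P}\E\|\partial_Ix\|^2,\qquad\Phi_k^2=\max_{\mathcal P}\sum_{I\in\mathcal P}\E\|\mathcal A(I)\|^2.
\]
With $j$ indexing coordinates, define also
\[
R_k^2=\frac1n\sum_{i,j}\E\Big(\sum_{t\in I_k}D_{t,j}^i\,|a_{t,j}^i-a_{kB,j}^i|\Big)^2.
\]
For nonnegative numbers, the sum of squares is at most the square of the sum. Together with Jensen's inequality over $i$, this gives $\sum_{I\in\mathcal P}\E\|\mathcal R(I)\|^2\le R_k^2$. Hence $V_k\le\gamma(\Phi_k+R_k)$.

For each level $1\le l\le\log_2B$, cut $I_k$ into consecutive pairs $(I_{l,p}^-,I_{l,p}^+)$ of windows of length $B2^{-l}$. By the binary expansion of $t-kB$, the window $[kB,t)$ is the disjoint union of those $I_{l,p}^-$ for which $t\in I_{l,p}^+$. Suppressing $i$ and $j$, we obtain
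\[
\sum_{t\in I_k}D_t|a_t-a_{kB}|\le\sum_l\sum_pD(I_{l,p}^+)\,|\partial_{I_{l,p}^-}a|.
\]
Fix $l$. We apply Lemma \ref{lem:sum} with $U_p=D(I_{l,p}^+)$, $A_p=|\partial_{I_{l,p}^-}a|$ and $\mathcal G_p=\cF_{s_p}$, where $s_p$ is the first round of $I_{l,p}^+$. Let $U=D([s_p,(k+1)B))$. Every $U_{p'}$ is at most $\alpha B2^{-l}$, so
\[
\sum_{p'\ge p}U_{p'}^2\le\min\{U^2,\ \alpha B2^{-l}U\}.
\]
By \eqref{eq:count} we may take $w=5B\min\{1,\sqrt{\alpha2^{-l}}\}$. Smoothness gives $\frac1n\sum_{i,j}\sum_p\E A_p^2\le L^2V_k^2$. The triangle inequality over the levels now yields
\[
R_k\le\frac{25}2BLV_k\sum_{l\ge1}\min\{1,\sqrt{\alpha2^{-l}}\}\le\frac{25}2BLV_k(\log_2\alpha+4)\le50\Lambda BLV_k.
\]
Since $50\eta\le1/2$, we conclude that
\begin{equation}\label{eq:VR}
V_k\le2\gamma\Phi_k,\qquad R_k\le100\eta\Phi_k.
\end{equation}

\emph{Step 2: the virtual iterate.} Let $H_t^i$ and $M_t^i$ be the diagonal matrices given by Assumption \ref{as:bal}. Put
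\[
u_k=\frac1n\sum_iH_{kB}^ia_{kB}^i,\qquad y_k=z_k+\gamma u_k,\qquad\xi_k=\frac1n\sum_iM^i(I_k)a_{kB}^i,
\]
\[
Be_k=\mathcal R(I_k)-\frac1n\sum_iH_{(k+1)B}^i\,\partial_{I_k}a^i,\qquad E_k=\frac\eta B\big(\Phi_k+\Ln{u_k}\big).
\]
Substituting $D(I_k)=B+M(I_k)+\partial_{I_k}H$ into $\mathcal A(I_k)$ gives the recursion in \eqref{eq:P1}. The bound on $\xi_k$ follows from $\E_{kB}[M(I_k)^2]\le2vB$, by conditional independence if $N=n$ and by Jensen's inequality otherwise.

By \eqref{eq:VR} and $\gamma LB\le\eta$, we have $B\Ln{e_k}\le R_k+BLV_k\le102\eta\Phi_k$. For $t\in I_k$ we also have $L\Ln{x^t-y_k}\le LV_k+\gamma L\Ln{u_k}\le2E_k$. This proves \eqref{eq:P2}.

\emph{Step 3: the size of $E_k$.} For any partition, $\sum_{I\in\mathcal P}\E_{kB}[D(I)^2]\le\E_{kB}[D(I_k)^2]\le25B^2$. Hence $\Phi_k\le5BG_k$. Also $\Ln{u_k}\le BG_k$, so \eqref{eq:P3} holds in case (a).

In case (b), replace $a_{kB}^i$ by $\bar a^i=\nabla f_i(z_{k'})$. By the same two estimates, this changes $\Phi_k$ by at most $5BW_k$ and $\Ln{u_k}$ by at most $BW_k$. The vectors $\bar a^i$ are measurable with respect to $\mathcal G=\cF_{(k-q)B}$; for $k<q$ they are deterministic. Since $qB\ge\ell$, Assumption \ref{as:forget} shows that, for $I\subseteq I_k$,
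\[
\Big\|\E\Big[\frac1n\sum_iD^i(I)\bar a^i\,\Big|\,\mathcal G\Big]-|I|\nabla f(z_{k'})\Big\|_{L_2}\le\frac{|I|\,G_{k'}}{\sqrt n}.
\]
By conditional independence, the expected conditional variances of these averages sum to at most $25B^2G_{k'}^2/n$ over any partition. In the same way, the conditional mean and the centered part of $\frac1n\sum_iH_{kB}^i\bar a^i$ each have $L_2$-norm at most $BG_{k'}/\sqrt n$. Thus
\[
\Phi_k+\Ln{u_k}\le B\big(g_{k'}+8G_{k'}/\sqrt n+6W_k\big).
\]
Finally, $g_{k'}\le g_k+W_k$ and $G_{k'}\le G_k+W_k$, which gives \eqref{eq:P3}.
\end{proof}

\begin{proof}[Proof in case (c)]
Count time from the start of epoch $k$. Given $\cF_s$, an unsent coordinate is equally likely to be sent in each of the $\alpha-s$ remaining rounds. So for a window $I\subseteq[s,\alpha)$ and an $\cF_s$-measurable vector $a$,
\begin{equation}\label{eq:perm}
\E\|D^i(I)a\|^2\le\frac{\alpha^2|I|}{\alpha-s}\,\E\|a\|^2.
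\end{equation}
For $0\le p\le\log_2\alpha$, let $J_p=\{t\in[0,\alpha):2^p\le\alpha-t<2^{p+1}\}$ and $t_p=\min J_p$. These windows partition the epoch, occur in order of decreasing $p$, and satisfy $|J_p|\le2^p$. Let $\mathcal V_p$ be the maximum of $\Ln{\partial_Ix}$ over windows $I=[t_p,t)\subseteq J_p$, and let $\mathcal V=\sum_p\mathcal V_p$.

Fix such a window $I$. For $t\in I$, write
\[
a_t^i-a_0^i=(a_t^i-a_{t_p}^i)+\sum_{p'>p}\partial_{J_{p'}}a^i.
\]
The masks of one worker are disjoint, so \eqref{eq:perm} gives
\[
\E\Big\|\sum_{t\in I}D_t^i(a_t^i-a_{t_p}^i)\Big\|^2\le\sum_{t\in I}\frac{\alpha^2L_i^2\mathcal V_p^2}{\alpha-t}\le\alpha^2L_i^2\mathcal V_p^2.
\]
For $p'>p$, there remain $2^{p'}-1\ge2^{p'-1}$ rounds after $J_{p'}$. Thus \eqref{eq:perm} also gives $\Ln{D^i(I)\partial_{J_{p'}}a^i}\le\alpha L_i2^{(p-p'+1)/2}\mathcal V_{p'}$. Averaging over $i$, we get
\[
\Ln{\mathcal R(I)}\le\varrho_p:=\alpha L\sum_{p'\ge p}2^{(p-p'+1)/2}\mathcal V_{p'},\qquad\sum_p\varrho_p\le5\alpha L\mathcal V.
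\]

Let $\Psi=g_k+G_k/\sqrt n$. Given the past at the start of the epoch, $\mathcal A(I)$ has mean $|I|\nabla f(z_k)$. Its expected conditional variance is at most $\alpha|I|G_k^2/n$. So $\Ln{\mathcal A(I)}\le\sqrt{\alpha2^p}\,\Psi$. Summing over $p$ gives $\mathcal V\le4\gamma\alpha\Psi+5\eta\mathcal V$, and hence $\mathcal V\le8\gamma\alpha\Psi$.

Every coordinate is sent exactly once in an epoch, so $\mathcal A(I_k)=\alpha\nabla f(z_k)$. Take $y_k=z_k$, $\xi_k=0$, $e_k=\mathcal R(I_k)/\alpha$ and $E_k=4\eta\Psi$. Then $L\Ln{x^t-y_k}\le L\mathcal V\le2E_k$ and $\Ln{e_k}\le5L\mathcal V\le10E_k$, which proves \eqref{eq:P1}--\eqref{eq:P3}.
\end{proof}

\begin{lemma}[The errors are small]\label{lem:small}
Let $X_k=\E\|\nabla f(y_k)\|^2+E_k^2$ and $\mathcal E_k=E_k^2+\gamma LvG_k^2/N$. Then
\[
\mathcal E_k\le Cc\Big(X_k+\frac1{q+1}\sum_{r=k'}^kX_r\Big)+C\chi\sigma^2.
\]
\end{lemma}
\begin{proof}
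By \eqref{eq:P2}, $g_k^2\le5X_k$. Then \eqref{eq:sim} and \eqref{eq:step} give
\begin{equation}\label{eq:G}
\big(\eta^2\theta^2+\gamma Lv/N\big)G_k^2\le4\chi G_k^2\lesssim cX_k+\chi\sigma^2.
\end{equation}
In view of \eqref{eq:P3} and \eqref{eq:eta}, it remains to bound $\eta^2W_k^2$. If $q=0$, it vanishes. Otherwise we are in case (b), where $N=\theta^{-2}$ and $v\le B$. By \eqref{eq:P2}, $W_k\le2E_k+2E_{k'}+L\Ln{y_k-y_{k'}}$. Sum \eqref{eq:P1} from $k'$ to $k-1$, and use the orthogonality of the $\xi_r$:
\[
W_k^2\lesssim E_k^2+E_{k'}^2+\eta^2q\sum_{r=k'}^{k-1}(g_r^2+E_r^2)+\sum_{r=k'}^{k-1}\eta^2\theta^2G_r^2\lesssim\sum_{r=k'}^k(X_r+\chi\sigma^2).
\]
The last step uses \eqref{eq:eta} and \eqref{eq:G}. Multiplying by $\eta^2\le8c/(q+1)$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\Gamma=\gamma B$, $Y_k=\E f(y_k)-f^*$ and $p_k=\nabla f(z_k)+e_k$. Smoothness and \eqref{eq:P1} give
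\[
Y_{k+1}\le Y_k-\Gamma\,\E\langle\nabla f(y_k),p_k\rangle+L\Gamma^2\E\|p_k\|^2+L\gamma^2\E\|\xi_k\|^2.
\]
We use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, the bound $L\Gamma\le1/2$, and $\Ln{\nabla f(y_k)-p_k}\le104E_k$ from \eqref{eq:P2}. The result is
\[
Y_{k+1}\le Y_k-\frac\Gamma2X_k+C\Gamma\mathcal E_k.
\]

Let $\lambda=0$ in the non-convex case and $\lambda=\mu\Gamma/2$ in the PL case. In both cases $\Gamma X_k/4\ge\lambda Y_k$. Also $\lambda\le1/2$, and $\lambda q\le1$, because $\mu\gamma(\ell+B)\le2$ in the PL case. Hence $(1-\lambda)^{-q}\le e^2$.

Multiply the last display by $w_k=(1-\lambda)^{-k-1}$ and sum over $k<\bar k$. Lemma \ref{lem:small} gives $\sum w_k\mathcal E_k\le Cc\sum w_kX_k+C\chi\sigma^2\sum w_k$. So for small enough $c$ and every $\bar k\ge0$,
\begin{equation}\label{eq:master}
(1-\lambda)^{-\bar k}Y_{\bar k}+\frac\Gamma8\sum_{k<\bar k}w_kX_k\le Y_0+C\Gamma\chi\sigma^2\sum_{k<\bar k}w_k.
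\end{equation}
Since $W_0=0$, relations \eqref{eq:P3}, \eqref{eq:sim} and \eqref{eq:step} give $E_0^2\lesssim g_0^2+\chi\sigma^2$. By \eqref{eq:facts} and \eqref{eq:P2},
\begin{equation}\label{eq:Y0}
Y_0\le2F_0+4E_0^2/L\lesssim F_0+\chi\sigma^2/L.
\end{equation}

\subsection{Non-convex case}
Take $\bar k=\lceil T/B\rceil$. Since $T\ge1/(\gamma L)\ge B$, we have $B\bar k\le2T$. By \eqref{eq:P2}, $\E\|\nabla f(x^t)\|^2\le5X_k$ for $t\in I_k$. Then \eqref{eq:master} and \eqref{eq:Y0} yield
\[
\frac1T\sum_{t<T}\E\|\nabla f(x^t)\|^2\le\frac{5B}T\sum_{k<\bar k}X_k\lesssim\frac{Y_0}{\gamma T}+\chi\sigma^2\lesssim\frac{F_0}{\gamma T}+\chi\sigma^2.
\]

\subsection{Under the PL-condition}
Let $A_k=(1-\lambda)^kF_0+\chi\sigma^2/\mu$. By \eqref{eq:master} and \eqref{eq:Y0}, $Y_k\lesssim A_k$. We claim that $X_k\le C_1LA_k$ for an absolute constant $C_1$. Suppose this holds for all smaller indices. We have $A_r\le e^2A_k$ for $k'\le r\le k$, so \eqref{eq:facts} and Lemma \ref{lem:small} give
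\[
X_k\le2LY_k+\mathcal E_k\le CLA_k+2CcX_k+Cce^2C_1LA_k.
\]
For $C_1=4C$ and small enough $c$, the claim follows by induction.

Now take $k=\lfloor T/B\rfloor$. By \eqref{eq:facts} and \eqref{eq:P2}, $F_T\le2Y_k+4E_k^2/L\lesssim A_k$. Finally, $(1-\lambda)^k\le2e^{-\mu\gamma T/2}$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All functions in this section depend only on the first coordinate. We denote its value in round $t$ by $x_t$, and its mask entry at worker $i$ by $D_t^i$. Let $C_0=1025$.

\begin{lemma}\label{lem:lower}
In the setting of Theorem \ref{thm:lower}, let the sparsifiers be independent and marginally unbiased. Suppose that an integer $b\ge1$ and a number $\kappa\ge C_0/S$ satisfy $\Var D^i(I)\ge\kappa^2|I|^2$ for all $i$ and all windows with $|I|\le b$. Then $\Xi^*\ge\kappa Sb/1024$.
\end{lemma}
\begin{proof}
Suppose that the pair $(\gamma,T)$ succeeds on all admissible problems.

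\emph{The step cannot be small.} Let every $f_i$ be the Huber function, equal to $Lx^2/2$ for $|x|\le2\epsilon/L$ and to $2\epsilon|x|-2\epsilon^2/L$ otherwise. Start at $x_0=\Delta/(2\epsilon)$, so that $F_0\le\Delta$. Since $8\epsilon^2\le L\Delta$, the derivative equals $2\epsilon$ within distance $\Delta/(4\epsilon)$ of $x_0$. In particular, $T\ge2$.

The expected length of the trajectory is at most $2\epsilon\gamma T$. If $\gamma T\le\Delta/(16\epsilon^2)$, the trajectory stays in that region with probability at least $1/2$. Then $\E\|\nabla f(\widehat x^T)\|^2\ge2\epsilon^2$, a contradiction. Hence
\begin{equation}\label{eq:smallstep}
\gamma LT>\frac{L\Delta}{16\epsilon^2}\ge\frac12.
\end{equation}

\emph{The step cannot be large.} Put $b'=\min\{b,\lfloor T/2\rfloor\}$ and $\lambda=\min\{L/2,\,1/(32\gamma b')\}$. Give the function $\sigma x/\sqrt2$ to $\lfloor n/3\rfloor$ workers, and $-\sigma x/\sqrt2$ to another $\lfloor n/3\rfloor$ workers. The set $\mathcal W$ of remaining workers has size $\phi n$ with $1/3\le\phi\le3/5$. Give each of them $\lambda x^2/(2\phi)$, and start at $x_0=0$.

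Then $f=\lambda x^2/2$. Assumption \ref{as:smooth} holds because $\lambda^2/\phi\le L^2$. Assumption \ref{as:sim} holds with $\delta=2$, because $(1/\phi-1)^2\le4$ and $(\pm\sigma/\sqrt2-f')^2\le\sigma^2+2(f')^2$. The iteration is $x_{t+1}=x_t-\omega_tx_t-\zeta_t$, where
\[
\omega_t=\frac{\gamma\lambda}{|\mathcal W|}\sum_{i\in\mathcal W}D_t^i,\qquad\zeta_t=\frac{\gamma\sigma}{\sqrt2\,n}\sum_{i\notin\mathcal W}\pm D_t^i.
\]
The sequences $\omega$ and $\zeta$ are independent, with $\omega_t\ge0$, $\E\omega_t=\gamma\lambda$ and $\E\zeta_t=0$.

Fix $0\le t<T-b'$. Let $u$ range over $\{t,\dots,t+b'\}$, and let a bar denote the average over this range. Define
\[
P_u=\big(\E[x_u^2\mid\omega]\big)^{1/2},\qquad Z_u=\Ln{\zeta([t,u))},\qquad\Sigma=\sum_u\omega_uP_u.
\]
At least $2n/5$ workers lie outside $\mathcal W$. So $Z_u^2\ge\gamma^2\sigma^2\kappa^2(u-t)^2/(5n)$, which gives
\begin{equation}\label{eq:Zbar}
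\bar Z^2\ge(\gamma\kappa S\epsilon b')^2/20.
\end{equation}
Sum the iteration from $t$ to $u-1$. The triangle inequality in the conditional $L_2$-norm yields
\[
|P_u-Z_u|\le P_t+\Sigma.
\]
We have $\gamma\lambda(b'+1)\le1/16$, and the $Z_u$ are deterministic. By Markov's inequality, with probability at least $1/2$ both $\sum_u\omega_u\le1/4$ and $\sum_u\omega_uZ_u\le\bar Z/4$. On this event $\Sigma\le(\bar Z+P_t+\Sigma)/4$, that is, $\Sigma\le(\bar Z+P_t)/3$. Combined with $\bar Z\le\bar P+P_t+\Sigma$, this gives
\[
\bar Z\le\frac32\bar P+2P_t,\qquad\text{and hence}\qquad\bar Z^2\le\frac{25}4\big(\overline{P^2}+P_t^2\big).
\]
Taking expectations, we get $\bar Z^2\le\frac{25}2\big(\overline{\E x_u^2}+\E x_t^2\big)$. Sum this over the $T-b'\ge T/2$ values of $t$, and use \eqref{eq:Zbar} and the success of $(\gamma,T)$:
\[
\frac T{40}(\gamma\kappa S\epsilon b')^2\le25\sum_{t<T}\E x_t^2\le\frac{25T\epsilon^2}{\lambda^2}.
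\]
Therefore $\gamma\lambda b'\le32/(\kappa S)<1/32$. This forces $\lambda=L/2$, so $\gamma Lb'\le64/(\kappa S)<1/16$.

If $b'<b$, then $T\le3b'$ and $\gamma LT<3/16$, contradicting \eqref{eq:smallstep}. Hence $b'=b$ and $\gamma L\le64/(\kappa Sb)$. Substituting this into \eqref{eq:smallstep} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $\alpha S^2\ge6C_0^2$. We apply Lemma \ref{lem:lower} three times, and each choice below has $\kappa S\ge C_0$.

\emph{Arbitrary memory.} The variable $D^i(I)/\alpha$ is a nonnegative integer with mean $|I|/\alpha$, so its second moment is at least its mean. Thus $\Var D^i(I)\ge\alpha|I|-|I|^2\ge\alpha|I|/2$ for $|I|\le\alpha/2$. Take
\[
b=\Big\lfloor\frac\alpha2\min\{1,S^2/C_0^2\}\Big\rfloor\ge1,\qquad\kappa^2=\frac\alpha{2b}.
\]
Then $\kappa Sb=S\sqrt{\alpha b/2}\gtrsim\alpha\min\{S,S^2\}$.

\emph{\texttt{BanLast}.} If $v_KS^2<C_0^2$, the claim follows from the first item, since $\alpha\min\{S,S^2\}\ge1$. Otherwise take $b=\lfloor v_KS^2/C_0^2\rfloor$ and $\kappa^2=v_K/b$. The variance condition holds by Theorem \ref{thm:comp}, and $\kappa Sb\gtrsim v_KS^2$.

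\emph{Persistent masks.} Let each worker draw an independent uniform mask at every multiple of $\tau$ and keep it for $\tau$ rounds. Then $\E_sD_t=1$ for $t\ge s+\tau$, so $\tau$ is a coordinate mixing time. A window $I$ meets at most $|I|/\tau+2$ periods. By Cauchy--Schwarz,
\[
\Var D^i(I)\ge\frac{(\alpha-1)|I|^2}{|I|/\tau+2}.
\]
Take $b=\lfloor\alpha\tau S^2/(6C_0^2)\rfloor\ge\tau$ and $\kappa^2=\alpha\tau/(6b)$. The variance condition holds for $|I|\le b$, and $\kappa Sb\gtrsim\alpha\tau S^2$.
\end{proof}

\end{document}
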